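\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Functional optimal transport: minimax rates and exact asymptotics for map estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional optimal transport fits a Hilbert--Schmidt operator between two unpaired samples of curves by minimizing a penalized Wasserstein distance. Zhu et al.\ stated that this estimator is consistent and asked for its rate of convergence. We prove a finite-sample bound in terms of the numbers of curves, basis functions and design points, together with a minimax lower bound. Both are governed by the \emph{products} of the source and target eigenvalues. For eigenvalues of order $j^{-\alpha}$ and $j^{-\beta}$, the minimax excess risk has order $(\log n)^{1-\alpha-\beta}$, and the estimator attains it without knowing $\alpha$ or $\beta$. For exponentially decaying eigenvalues we find the sharp constant in the exponent. The same rates are minimax for squared Hilbert--Schmidt error under a quadratic growth condition. For Gaussian processes with polynomial spectra we need no such condition, and we find the exact asymptotic error. We also show that the objective is not convex, contrary to the original analysis, and repair the consistency theorem.
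\end{abstract}

\noindent\textbf{Keywords:} Optimal transport, Functional data analysis, Hilbert--Schmidt operator, Minimax rate, Gaussian process

\section{Introduction}

In domain adaptation for functional data, one observes curves from a source distribution $\mu$ and, separately, curves from a target distribution $\nu$. One then looks for a map that carries the first population close to the second. \citet{zhu} proposed to take a Hilbert--Schmidt operator $T$ that minimizes
\begin{equation}\label{eq:J}
J(T)=W_2^2(T_\#\mu,\nu)+\eta\|T\|_{HS}^2,\qquad \eta>0,
\end{equation}
and called this problem functional optimal transport (FOT). Their main theorem states that the empirical minimizer over a growing finite basis converges in probability to the population minimizer. They left open how the error depends on the sample size, the size of the basis and the number of design points.

This paper determines the optimal rate. An obvious approach is to bound the error in the objective by $W_2(\hat\mu,\mu)+W_2(\hat\nu,\nu)$ and apply the rates for empirical measures in Hilbert spaces of \citet{lei}. Such a bound is dictated by the rougher of the two distributions, and it is far from sharp. For Brownian motion it cannot be of smaller order than $(\log n)^{-1/2}$, the best error of any $n$-point approximation \citep{lp}. We show that the true excess risk has order $(\log n)^{-3}$, and we compute its constant.

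The upper bound rests on two facts. First, the empirical objective is uniformly close to its expectation at a polynomial rate, in any dimension, so the slow part of the error is a bias. Second, this bias has to be controlled only at a population minimizer, where the optimality equation makes the transport cost much more regular than either distribution. For the lower bound, the main difficulty is to know the global minimizer of a nonconvex problem. We construct a large family of distributions for which the minimizer is explicit and unique, and in which one of its entries encodes a functional that is hard to estimate.

Our contributions are as follows.
\begin{itemize}
\item We show that $J$ need not be convex or have a unique minimizer. We prove existence, and almost sure convergence to the set of minimizers, under the original moment assumption (Theorem~\ref{thm:cons}).
\item We give a finite-sample risk bound that needs only moments of some order above two (Theorem~\ref{thm:upper}).
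\item We prove a minimax lower bound for arbitrary eigenvalue sequences satisfying a mild summability condition. It matches the upper bound up to constants and a factor $1\pm\varepsilon$ in $\log n$ (Theorem~\ref{thm:minimax} and Corollary~\ref{cor:rates}).
\item For Gaussian processes we identify the estimator to first order and obtain the limit of its rescaled Hilbert--Schmidt error (Theorem~\ref{thm:gauss}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the general convergence results, and Section~\ref{sec:gauss} treats Gaussian processes. The proofs are collected in Section~\ref{sec:proofs}. Section~\ref{sec:disc} discusses earlier work and what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Optimal transport}
Let $H_1,H_2$ be real separable Hilbert spaces with orthonormal bases $(U_j)_{j\ge1}$ and $(V_j)_{j\ge1}$. Let $X\sim\mu$ and $Y\sim\nu$ take values in $H_1$ and $H_2$. Throughout we assume
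\begin{itemize}
\item[(A.1)] $\E\|X\|^2<\infty$ and $\E\|Y\|^2<\infty$.
\end{itemize}
The set of couplings of $\mu$ and $\nu$ is denoted by $\Pi$. For operators, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\dist$ refer to the Hilbert--Schmidt space $\mathscr B_{HS}(H_1,H_2)$, and $\|\cdot\|_{op}$ is the operator norm.

Let $J'$ be the objective \eqref{eq:J} for another pair $(\mu',\nu')$, and suppose that all four measures have second moment at most $M^2$. As in \citet{zhu}, the triangle inequality gives
\begin{equation}\label{eq:stab}
|J(T)-J'(T)|\le 2M(1+\|T\|)^2\{W_2(\mu,\mu')+W_2(\nu,\nu')\}.
\end{equation}

\subsection{Functional data analysis}
Write $(x\otimes y)f=\langle x,f\rangle y$. Define the second-moment operators $\Sigma_\mu=\E[X\otimes X]$ and $\Sigma_\nu=\E[Y\otimes Y]$, and for $\pi\in\Pi$ put $C_\pi=\E_\pi[X\otimes Y]$. Let $A_\mu:L^2(\mu)\to H_1$ be given by $A_\mu f=\E[f(X)X]$, so that $A_\mu A_\mu^*=\Sigma_\mu$. Let $\mathsf K_\pi:L^2(\mu)\to L^2(\nu)$ be the contraction $f\mapsto\E_\pi[f(X)\mid Y]$. Then
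\begin{equation}\label{eq:cross}
C_\pi=A_\nu\mathsf K_\pi A_\mu^*,\qquad
\|C_\pi\|^2\le\min\bigl\{\|\Sigma_\mu\|_{op}\,\E\|Y\|^2,\ \|\Sigma_\nu\|_{op}\,\E\|X\|^2\bigr\}.
\end{equation}
Set
\[
|T|_\mu^2=\E\|TX\|^2+\eta\|T\|^2,\qquad T_\pi=C_\pi(\Sigma_\mu+\eta)^{-1},\qquad h(T)=\sup_{\pi\in\Pi}\langle T,C_\pi\rangle .
\]
Every coupling of $T_\#\mu$ and $\nu$ lifts to an element of $\Pi$. Expanding the cost and completing the square therefore gives
\begin{equation}\label{eq:rep}
J(T)=\E\|Y\|^2+|T|_\mu^2-2h(T)
=\E\|Y\|^2+\inf_{\pi\in\Pi}\bigl\{|T-T_\pi|_\mu^2-|T_\pi|_\mu^2\bigr\}.
\end{equation}

\section{Functional optimal transport: consistency and minimax rates}\label{sec:main}

We observe independent i.i.d.\ samples $X_1,\dots,X_{n_1}\sim\mu$ and $Y_1,\dots,Y_{n_2}\sim\nu$, and we put $n=\min(n_1,n_2)$. Let $\hat J_n$ be the objective \eqref{eq:J} for the two empirical measures. For $K=(K_1,K_2)$, let $P$ and $Q$ be the projections onto the first $K_1$ and $K_2$ basis functions of $H_1$ and $H_2$, and let $B_K=\{T:T=QTP\}$. We allow $K_i=\infty$. The \emph{FOT estimator} $\hat T_{K,n}$ is any measurable minimizer of $\hat J_n$ over $B_K$. Let $J^*=\inf J$, and let $\cT$ be the set of minimizers of $J$.

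\paragraph{Consistency}
The original statement needs a correction. Lemma 2(ii) in the arXiv version of \citet{zhu} asserts that $J$ is strictly convex. Its proof equates the pushforward by an average of two operators with the average of the two pushforwards, and these are different measures. If $\mu$ and $\nu$ are uniform on $\{\pm U_1\}$ and $\{\pm V_1\}$, then
\[
J(t\,U_1\otimes V_1)=(1-|t|)^2+\eta t^2,\qquad \cT=\{\pm(1+\eta)^{-1}U_1\otimes V_1\}.
\]
Thus convexity and uniqueness both fail. Compactness can take the place of convexity.

\begin{theorem}\label{thm:cons}
Under (A.1), the set $\cT$ is nonempty and compact, and $J(T_k)\to J^*$ implies $\dist(T_k,\cT)\to0$. Moreover, $\dist(\hat T_{K,n},\cT)\to0$ almost surely as $n,K_1,K_2\to\infty$.
\end{theorem}

\paragraph{A finite-sample bound}
Let $(\lambda_j)$ and $(\sigma_j)$ be nonincreasing summable sequences with $\lambda_1,\sigma_1>0$, and fix $q>2$.
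\begin{itemize}
\item[(A.2)] $\E\|X\|^q\le1$ and $\E\|Y\|^q\le1$. The $j$th largest eigenvalues of $\Sigma_\mu$ and $\Sigma_\nu$ are at most $\lambda_j$ and $\sigma_j$.
\end{itemize}
Any finite $q$th moments can be normalized in this way by rescaling the data and $\eta$. Define
\begin{equation}\label{eq:rho}
w_j=\frac{\lambda_j\sigma_j}{\lambda_j+\eta},\qquad
\Phi_w(\theta)=\frac12\sum_j\log\Bigl(1+\frac{w_j}\theta\Bigr),\qquad
\theta_w=\Phi_w^{-1},\qquad \rho_w(R)=R\,\theta_w(R).
\end{equation}
We use the same notation for other summable sequences in place of $w$. Both $\theta_w(R)$ and $\rho_w(R)$ decrease to zero as $R\to\infty$, and both are monotone and homogeneous of degree one in $w$. If all $w_j$ are positive, then $\Phi_w(\theta)/\log(1/\theta)\to\infty$ as $\theta\to0$, so
\begin{equation}\label{eq:slow}
\log(1/\theta_w(R))=o(R).
\end{equation}

To cover design points, we allow the estimator to be computed from reconstructed curves $\tilde X_l,\tilde Y_k$. These may be any random elements with
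\[
\E\|P(\tilde X_l-X_l)\|^2\le\varepsilon_d^2,\qquad \E\|Q(\tilde Y_k-Y_k)\|^2\le\varepsilon_d^2,\qquad \varepsilon_d\le1 .
\]
For example, suppose that both processes live on $[0,1]$ and satisfy $\E|X(t)-X(t')|^2\le|t-t'|^{2\chi}$. Then piecewise constant interpolation at $d$ equally spaced points gives $\varepsilon_d=d^{-\chi}$. Outside the next theorem we take $\varepsilon_d=0$.

\begin{theorem}\label{thm:upper}
Assume (A.2) and put $c_q=(q-2)/(8q+16)$. For all $n_1,n_2,K$ and all $0<R\le\log n$,
\[
\E J(\hat T_{K,n})-J^*\le 80\rho_w(R)+C\Bigl\{\Bigl(\frac{e^R}{n}\Bigr)^{c_q}+\|P^\perp\Sigma_\mu P^\perp\|_{op}+\|Q^\perp\Sigma_\nu Q^\perp\|_{op}+\varepsilon_d\Bigr\},
\]
where $C$ depends only on $\eta$.
\end{theorem}

For fully observed curves, no term in this bound grows with $K$. The basis therefore does not have to be tuned to the sample size.

\paragraph{Minimax optimality}
We now impose a condition that holds for every polynomial decay $j^{-\alpha}$ with $\alpha>1$, and for every faster decay.
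\begin{itemize}
\item[(A.3)] All $\lambda_j,\sigma_j$ are positive, and $\sum_j j^\gamma(\lambda_j+\sigma_j)<\infty$ for some $\gamma>0$.
\end{itemize}
Let $\cP$ be the class of pairs $(\mu,\nu)$ that satisfy (A.2) with $\Sigma_\mu\preceq\sum_j\lambda_jU_j\otimes U_j$ and $\Sigma_\nu\preceq\sum_j\sigma_jV_j\otimes V_j$.

No estimator approaches $\cT$ in norm uniformly over $\cP$. To see this, take $X=xeU_1$ and $Y=xe'V_1$ for a small fixed $x$, where $e,e'$ are random signs with means $a$ and $1/2$. For $|a|<1/2$, the value $\E_\pi[ee']$ ranges over $[a-\frac12,a+\frac12]$. By \eqref{eq:rep}, the minimizer jumps as $a$ crosses zero, while the law of the data varies continuously. For norm error we therefore use the subclass $\cP_\kappa\subset\cP$ on which
\begin{equation}\label{eq:growth}
J(T)-J^*\ge\kappa\dist^2(T,\cT)\quad\text{for all }T.
\end{equation}
Every finitely supported pair satisfies \eqref{eq:growth} for some $\kappa>0$, because \eqref{eq:rep} is then a minimum of finitely many quadratics.

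\begin{theorem}\label{thm:minimax}
Assume (A.3), and fix $0<\kappa<\eta$ and $0<\varepsilon<1$. Let $\mathfrak R_n$ be either of the minimax risks
\[
\inf_{\tilde T}\sup_{\cP}\E\{J(\tilde T)-J^*\},\qquad \inf_{\tilde T}\sup_{\cP_\kappa}\E\dist^2(\tilde T,\cT),
\]
where $\tilde T$ ranges over all estimators. There are $c,C>0$, independent of $n_1$ and $n_2$, such that for all large $n$,
\[
c\,\rho_w\bigl((1+\varepsilon)\log n\bigr)\le\mathfrak R_n\le C\rho_w\bigl((1-\varepsilon)\log n\bigr).
\]
The FOT estimator attains the upper bound whenever $\lambda_{K_1+1}+\sigma_{K_2+1}\le\rho_w(\log n)$, and in particular for $K_1=K_2=\infty$. The lower bound holds even if both measures live on the unit balls, the minimizer is unique, and the measure with the larger sample is known.
\end{theorem}

\begin{corollary}\label{cor:rates}
For either loss in Theorem~\ref{thm:minimax} and all large $n$, the following hold.
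\begin{enumerate}
\item[(i)] If $\lambda_j\asymp j^{-\alpha}$ and $\sigma_j\asymp j^{-\beta}$ with $\alpha,\beta>1$, then $\mathfrak R_n\asymp(\log n)^{1-\alpha-\beta}$. Uniformly in $K$, the maximal risk of $\hat T_{K,n}$ has exact order
\[
(\log n)^{1-\alpha-\beta}+K_1^{-\alpha}+K_2^{-\beta}.
\]
\item[(ii)] If $\lambda_j\asymp e^{-\alpha j}$ and $\sigma_j\asymp e^{-\beta j}$ with $\alpha,\beta>0$, then
\[
c(\log n)^{-1/2}\le\mathfrak R_n\exp\bigl(2\sqrt{(\alpha+\beta)\log n}\bigr)\le C\log n .
\]
\end{enumerate}
\end{corollary}

\section{Gaussian processes: exact asymptotics}\label{sec:gauss}

The rate in Corollary~\ref{cor:rates}(i) already occurs for standard models of functional data. Let $\mu,\nu$ be centered Gaussian measures with covariance eigenpairs $(\lambda_j,f_j)$ and $(\sigma_j,g_j)$.
\begin{itemize}
\item[(A.4)] $\lambda_j\sigma_j\sim c_*j^{-s}$ for some $c_*>0$ and $s>2$. For some $c,\beta_0>0$ and all $j$, both $\lambda_j-\lambda_{j+1}$ and $\sigma_j-\sigma_{j+1}$ are at least $cj^{-\beta_0}$.
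\end{itemize}
Let $\vartheta$ solve $\frac12\sum_j\log_+(w_j/\vartheta)=\log n$, and put
\[
t_j=\frac{\sqrt{\lambda_j\sigma_j}}{\lambda_j+\eta},\qquad r_j^*=\sqrt{(1-\vartheta/w_j)_+}\,.
\]

\begin{theorem}\label{thm:gauss}
Assume (A.4). Let $\hat T_n$ be the FOT estimator with $n_1=n_2=n$ and $K_1=K_2=\infty$. Then $\cT=\{\sum_j\pm t_j\,f_j\otimes g_j\}$, and
\begin{equation}\label{eq:profile}
\min_{e\in\{\pm1\}^{\mathbb N}}\Bigl\|\hat T_n-\sum_je_jr_j^*t_j\,f_j\otimes g_j\Bigr\|^2=o_{\PP}\bigl((\log n)^{1-s}\bigr).
\end{equation}
With $\mathrm B$ the beta function,
\[
(\log n)^{s-1}\dist^2(\hat T_n,\cT)\ \xrightarrow{\ \PP\ }\ \frac{c_*}{\eta^2}\Bigl(\frac s2\Bigr)^{s-1}\frac{\mathrm B(1/s,1/2)-s}{s-1},
\]
and $(\log n)^{s-1}\{J(\hat T_n)-J^*\}$ converges in probability to $\eta$ times this constant.
\end{theorem}

To first order, the estimator keeps about $(2/s)\log n$ principal components, shrinks them, and discards the rest. For two Brownian motions on $[0,1]$ we have $s=4$ and $c_*=\pi^{-4}$. The squared error is then asymptotic to $c_0\eta^{-2}(\log n)^{-3}$ with $c_0\approx0.034$.

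\section{Proofs}\label{sec:proofs}

\paragraph{Notations}
Put $L=\log n$ and $\bar J_n(T)=\E\hat J_n(T)$, and let $\hat h$ be the empirical version of $h$. Let $\Pi_n$ be the set of measures $\E\sum_{l,k}\hat\pi_{lk}\delta_{(X_l,Y_k)}$, where $\hat\pi$ is a measurable, data-dependent nonnegative matrix with row sums $1/n_1$ and column sums $1/n_2$. Then $\Pi_n\subset\Pi$. Choosing the first optimal vertex of the transport polytope shows that $\E\hat h(T)=\max_{\Pi_n}\langle T,C_\pi\rangle$. Hence
\begin{equation}\label{eq:repn}
\bar J_n(T)=\E\|Y\|^2+\min_{\pi\in\Pi_n}\bigl\{|T-T_\pi|_\mu^2-|T_\pi|_\mu^2\bigr\}\ge J(T).
\end{equation}
Positive constants $c,C$ may change from line to line.

\subsection{Existence and consistency}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
The set $\Pi$ is weakly compact, and all its elements have the same second moment. It is therefore compact in $W_2$ \citep[Theorem 6.9]{villani}. By Cauchy--Schwarz, $\|C_\pi-C_{\pi'}\|\le CW_2(\pi,\pi')$ on $\Pi$, so $\{T_\pi:\pi\in\Pi\}$ is norm compact. By \eqref{eq:rep}, $\cT$ consists of those $T_\pi$ that maximize $|T_\pi|_\mu$, and it is nonempty and compact. The same argument for the projected empirical measures shows that $\hat J_n$ has a minimizer over $B_K$.

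If $J(T_k)\to J^*$, then \eqref{eq:rep} yields couplings $\pi_k$ such that $|T_k-T_{\pi_k}|_\mu\to0$ and $|T_{\pi_k}|_\mu$ tends to the maximum. Compactness gives $\dist(T_k,\cT)\to0$.

Almost surely, both empirical measures converge in $W_2$. Then $\eta\|\hat T_{K,n}\|^2\le\hat J_n(0)$ stays bounded. For $T_0\in\cT$, inequality \eqref{eq:stab} gives $J(\hat T_{K,n})\le J(QT_0P)+o(1)\to J^*$.
\end{proof}

\subsection{Uniform convergence and bias analysis}

We first show that the random fluctuations are polynomially small.

\begin{lemma}\label{lem:conc}
Under (A.2), for every $b\ge0$,
\[
\E\sup_{\|T\|\le b}|\hat J_n(T)-\bar J_n(T)|\le C(1+b)^2n^{-c_q},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Suppose first that $\|X\|,\|Y\|\le B$ with $B\ge1$. The empirical second-moment operators and their traces deviate from their means by at most $B^2n^{-1/2}$ in expected norm. By \eqref{eq:rep} and homogeneity, it remains to treat $\hat h$ on the unit ball.

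Let $P',Q'$ project onto the top $m$ eigenvectors of $\Sigma_\mu,\Sigma_\nu$. The remaining eigenvalues are at most $1/m$. For the cross-moment operator $\hat C$ of any empirical coupling, $\|\hat C-Q'\hat CP'\|\le\|Q'^\perp\hat C\|+\|\hat CP'^\perp\|$. Applying \eqref{eq:cross} and Cauchy--Schwarz, we get
\[
\E\sup_{\|T\|\le1}|\hat h(T)-\hat h(Q'TP')|\le2\bigl(m^{-1}+B^2n^{-1/2}\bigr)^{1/2}.
\]
The unit ball of $\{T:T=Q'TP'\}$ has a $1/m$-net with at most $(3m)^{m^2}$ points, and $\hat h$ is $B^2$-Lipschitz. Changing one point of the $i$th sample changes $\hat h(T)$ by at most $2B^2/n_i$. McDiarmid's inequality and a union bound over the net give
\[
\E\sup_{\|T\|\le1}|\hat h(T)-\E\hat h(T)|\le CB^2\Bigl(m^{-1/2}+n^{-1/4}+m\sqrt{\log(3m)/n}\Bigr).
\]
With $m=\lceil n^{1/4}\rceil$ this is at most $CB^2n^{-1/8}$.

In general, replace every observation of norm greater than $B$ by zero. This moves each observation by at most $B^{1-q/2}$ in $L^2$. By \eqref{eq:stab} and Cauchy--Schwarz, the quantity in the lemma changes by at most $C(1+b)^2B^{1-q/2}$. Take $B=n^{1/(4q+8)}$.
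\end{proof}

The next lemma is where the product of the two spectra appears.

\begin{lemma}\label{lem:bias}
Under (A.2), for $T_0\in\cT$ and $R>0$,
\[
\bar J_n(T_0)-J^*\le80\rho_w(R)+12\eta^{-1/2}(e^R/n)^{1/2-1/q}.
\]
\end{lemma}

\begin{proof}
Write $T_0=T_{\pi_0}$, where $\pi_0$ maximizes $|T_\pi|_\mu$. Then $h(T_0)=\langle T_0,C_{\pi_0}\rangle$ and $\eta\|T_0\|^2\le J(0)\le1$. The left side of the claim equals $2\{h(T_0)-\E\hat h(T_0)\}$. Put $\theta=\theta_w(R)$.

\emph{Step 1: the spectrum of the cost.} By \eqref{eq:cross},
\[
A_\nu^*T_0A_\mu=(A_\nu^*A_\nu)\,\mathsf K_{\pi_0}\,\bigl(A_\mu^*(\Sigma_\mu+\eta)^{-1}A_\mu\bigr).
\]
This operator is trace class. Let $\sum_jp_j\,\xi_j\otimes\zeta_j$ be its singular value decomposition, with $(\xi_j)$ orthonormal in $L^2(\mu)$ and $(\zeta_j)$ orthonormal in $L^2(\nu)$. Cyclicity of the trace gives
\begin{equation}\label{eq:svd}
\langle T_0,C_\pi\rangle=\sum_jp_j\,\E_\pi[\xi_j(X)\zeta_j(Y)]\qquad\text{for every }\pi\in\Pi .
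\end{equation}
The two outer factors have singular values at most $\sigma_j$ and $\lambda_j/(\lambda_j+\eta)$, and the middle factor is a contraction. Horn's inequality gives $\prod_{j\le k}p_j\le\prod_{j\le k}w_j$ for every $k$. Since $x\mapsto\log(1+e^x/\theta)$ is convex and increasing, this implies $\Phi_p(\theta)\le\Phi_w(\theta)=R$. Both facts are in \citet[Chapter 1]{simon}.

\emph{Step 2: a partition.} Under $\pi_0$ let $Z_j=\{\xi_j(X)+\zeta_j(Y)\}/2$, so that $\E Z_j^2\le1$. Let $k=\#\{j:p_j>9\theta\}$ and $Z=(Z_1,\dots,Z_k)$. The ellipsoid $\mathcal E=\{z:\sum_{j\le k}p_jz_j^2\le9\theta\}$ lies in the unit ball of $\mathbb R^k$. By the usual volume comparison, that ball is covered by at most
\[
3^k\prod_{j\le k}\sqrt{p_j/(9\theta)}\le e^{\Phi_p(\theta)}\le e^R
\]
translates of $\mathcal E$.

Let the $l$th shell consist of the points for which $l\ge0$ is the least integer with $|Z|\le2^l\sqrt k$. Split this shell into at most $e^R$ cells, each inside a translate of $2^l\sqrt k\,\mathcal E$. If $k=0$, use a single cell. Let $I$ be the label of the cell containing $Z$, and let $u_i=\PP(I=i)$. The $l$th shell has probability at most $\min(1,4^{1-l})$, so
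\begin{equation}\label{eq:cells}
\sum_i\sqrt{u_i}\le3e^{R/2}.
\end{equation}
On the $l$th shell we have $4^lk\le k+4|Z|^2$, and the right side has mean at most $5k$. Using $\min(x,9)\le4\log(1+x)$, we obtain
\[
\sum_jp_j\,\E\operatorname{Var}(Z_j\mid I)\le45k\theta+\sum_{j>k}p_j\le5\sum_j\min(p_j,9\theta)\le40\theta R .
\]

Let $\mu_i,\nu_i$ be the laws of $X,Y$ given $I=i$. Then $\pi'=\sum_iu_i\,\mu_i\times\nu_i$ belongs to $\Pi$. Since $\operatorname{Cov}(\xi_j,\zeta_j\mid I)\le\operatorname{Var}(Z_j\mid I)$, identity \eqref{eq:svd} gives
\begin{equation}\label{eq:loss}
h(T_0)-\langle T_0,C_{\pi'}\rangle=\sum_jp_j\,\E\operatorname{Cov}(\xi_j,\zeta_j\mid I)\le40\rho_w(R).
\end{equation}

\emph{Step 3: an empirical coupling.} Realize each $X_l$ and each $Y_k$ as one coordinate of its own independent draw from $\pi_0$, and give it the label of that draw. Let $\hat u_i,\hat u_i'$ be the label frequencies in the two samples. Put $m_i=\min(u_i,\hat u_i,\hat u_i')$ and $\tau=1-\sum_im_i$. By \eqref{eq:cells},
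\[
\E\tau\le\sum_i\sqrt{u_i/n}\le3(e^R/n)^{1/2}.
\]
Spread mass $m_i$ uniformly over the source--target pairs with common label $i$. Complete this to a coupling of the empirical measures by adding a measure of mass $\tau$.

By H\"older's inequality, the added mass contributes at most $\|T_0\|(\E\tau)^{1-2/q}$ in absolute value to the expected integral of $\langle T_0x,y\rangle$. Given the labels, the rest has mean $\sum_im_iv_i$, where $v_i=\langle T_0\E[X\mid I=i],\E[Y\mid I=i]\rangle$. We have $\sum_iu_iv_i=\langle T_0,C_{\pi'}\rangle$, and $\sum_iu_i|v_i|^{q/2}\le\|T_0\|^{q/2}$ by Jensen's inequality and (A.2). Hence $\sum_i(u_i-m_i)|v_i|\le\|T_0\|\tau^{1-2/q}$. Altogether,
\[
\E\hat h(T_0)\ge\langle T_0,C_{\pi'}\rangle-2\|T_0\|(\E\tau)^{1-2/q}.
\]
Combining this with \eqref{eq:loss} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: the basis.} Let $T_0=T_{\pi_0}\in\cT$ be as above. By \eqref{eq:rep},
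\[
J(QT_0P)-J^*\le|QT_0P-T_0|_\mu^2\le(1+\eta)\bigl(\|Q^\perp T_0\|^2+\|T_0P^\perp\|^2\bigr).
\]
By \eqref{eq:cross}, $\eta^2\|Q^\perp T_0\|^2\le\|Q^\perp C_{\pi_0}\|^2\le\|Q^\perp\Sigma_\nu Q^\perp\|_{op}$. Also $\eta T_0=\E_{\pi_0}[X\otimes(Y-T_0X)]$ and $\E_{\pi_0}\|Y-T_0X\|^2\le J^*\le1$. So \eqref{eq:cross} gives $\eta^2\|T_0P^\perp\|^2\le\|P^\perp\Sigma_\mu P^\perp\|_{op}$.

It remains to bound $\E J(\hat T_{K,n})-\min_{B_K}J$. Projecting all curves by $P$ and $Q$ changes each objective on $B_K$ by an additive constant, and it preserves (A.2). We may thus replace $H_1,H_2$ by the ranges of $P,Q$ and assume that $B_K$ is the whole space.

\emph{Step 2: the samples.} Let $W$ be the sum of the two $W_2$ distances between the true and the reconstructed empirical measures, so that $\E W^2\le4\varepsilon_d^2$. Let $Z$ be the sum of the absolute deviations of the two true empirical second moments from their means. Lemma~\ref{lem:conc} with $b=0$, used for each sample in turn, gives $\E Z\le Cn^{-c_q}$. Comparing $\hat T=\hat T_{K,n}$ with the zero operator gives $\eta\|\hat T\|^2\le2(1+Z+W^2)$.

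If $Z+W^2>1$, it follows that $J(\hat T)\le C(Z+W^2)$. Otherwise $\|\hat T\|\le b:=2\eta^{-1/2}$. Let $\Gamma$ be the supremum in Lemma~\ref{lem:conc} for this $b$. By \eqref{eq:repn} and \eqref{eq:stab},
\[
J(\hat T)\le\bar J_n(\hat T)\le\hat J_n(\hat T)+\Gamma\le\hat J_n(T_0)+\Gamma+CW\le\bar J_n(T_0)+2\Gamma+CW .
\]
In both cases, $J(\hat T)\le\bar J_n(T_0)+2\Gamma+C(W+W^2+Z)$. Take expectations and apply Lemmas~\ref{lem:conc} and~\ref{lem:bias}, noting that $c_q\le1/2-1/q$.
\end{proof}

\subsection{Lower bound analysis}

Assume (A.3). Fix an integer $m\ge4/\gamma$ and let $w'=(\lambda_j\sigma_j)_{j\ge m+3}$. An \emph{$r$-code} is a finite set $\mathcal U$ of sequences $(u_j)_{j\ge m+3}$ in $[-1,1]$ such that $\sum_jw_j'(u_j-u_j')^2\ge r$ for all distinct $u,u'\in\mathcal U$. Let $a:\mathcal U\to[-1,1]$ have sum zero. Denote by $\mathsf P_a$ the law of $(u,e)$, where $u$ is uniform on $\mathcal U$ and $e\in\{\pm1\}$ satisfies $\E[e\mid u]=a(u)$. Put $\bar a=\E|a(u)|$. The following lemma embeds the estimation of $\bar a$ in FOT.

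\begin{lemma}\label{lem:embed}
Let $0<\kappa<\eta$. There are $r_0,c>0$ with the following property. For every $r$-code with $0<r\le r_0$, there are two Markov kernels, not depending on $a$, that turn $\mathsf P_a$ into measures $\mu_a,\nu_a$ on the unit balls of $H_1,H_2$. Each of the pairs $(\mu_a,\nu_0)$ and $(\mu_0,\nu_a)$ lies in $\cP_\kappa$ and has a unique minimizer. One fixed matrix entry of this minimizer equals $x_0-x_1\bar a$, where $x_0$ and $x_1\ge c\sqrt r$ do not depend on $a$.
\end{lemma}

\begin{proof}
We treat $(\mu_a,\nu_0)$. The estimates for $(\mu_0,\nu_a)$ are the same with source and target exchanged. Put $c_1=1/(4\eta+4)$, $c_2=9/(4\eta)$ and $v=c_1r/\{8(c_1+c_2)\}$. A number $\delta\le1/2$ will be fixed at the end. The constants $C$ do not depend on $\delta$, $r$, $\mathcal U$ or $a$.

\emph{Step 1: construction.} Split the indices into
\[
G_0=\{1\},\qquad G_1=\{2,\dots,m+1\},\qquad G_2=\{m+2,m+3,\dots\}.
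\]
For $r_0$ small there are an index $p\ge m+3$ and a point $(\bar\lambda_p,\bar\sigma_p)$ on the segment from $(\lambda_p,\sigma_p)$ to $(\lambda_{p+1},\sigma_{p+1})$ with $\bar\lambda_p\bar\sigma_p=v$. For $j\ne p$ put
\[
(\bar\lambda_j,\bar\sigma_j)=
\begin{cases}(1,1),&j\le m+1,\\ (\lambda_{j+1},\sigma_{j+1}),&m+2\le j<p,\\ (\lambda_j,\sigma_j),&j>p.\end{cases}
\]
Both sequences are nonincreasing within each group, and on $G_2$ they are bounded by $\lambda_j$ and $\sigma_j$. The products $\bar\lambda_j\bar\sigma_j$ for $j\in G_2\setminus\{p\}$ list the sequence $w'$.

Take $(u,e)\sim\mathsf P_a$. Independently, take i.i.d.\ uniform signs $t_1,\dots,t_{m+1}$ and $b_{l,i}$ for $l\ge1$ and $i\in G_1$. Define signs $\varphi_j$ and numbers $z_j\in[-1,1]$ as follows.
\begin{itemize}
\item $\varphi_1=1$ and $z_1=\sum_i2^{-i}t_i$.
\item For $j\in G_1$, $\varphi_j=t_1t_j$ and $z_j=2\sum_l3^{-l}b_{l,j}$.
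\item The $\varphi_j$ for $j\in G_2$ list all products of finite nonempty sets of the $b_{l,i}$, in nondecreasing order of the largest level $l$ involved. We set $z_p=e$, and the other $z_j$ for $j\in G_2$ list the coordinates of $u$.
\end{itemize}
Thus the signs in each group are determined by the numbers $z_j$ of the previous group. Let $\xi_j=\varphi_j(1+\delta z_j)$. Let primed variables be built in the same way from $\mathsf P_0$. With $\delta_g=\delta^{2g+1}$, define $\mu_a$ and $\nu_0$ as the laws of
\[
X=\sum_{g=0}^2\delta_g\sum_{j\in G_g}\bar\lambda_j^{1/2}\xi_jU_j,\qquad
Y=\sum_{g=0}^2\delta_g\sum_{j\in G_g}\bar\sigma_j^{1/2}\xi_j'V_j .
\]

The $\xi_j$ are orthogonal in $L^2$. Within a group, the signs are orthonormal and independent of the $z_j$. Between $G_0$ and $G_1$, use $\E[t_1t_j]=\E[z_1t_1t_j]=0$. Between $G_0$ and $G_2$, average over $b$. Between $G_1$ and $G_2$, average over $t$. So the second-moment operators are diagonal. Since $|\xi_j|\le2$, for small $\delta$ the pair lies in $\cP$ and is supported on the unit balls.

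\emph{Step 2: the candidate minimizer.} Let $\pi_0$ be the coupling in which $(t,b,u)=(t',b',u')$ and, independently of $(t,b)$, the signs $e,e'$ are maximally coupled given $u$. Write $\E_0$ for its expectation, so that $\E_0[ee']=1-\bar a$. As in Step 1, $C_{\pi_0}$ is diagonal. Hence $T_0=T_{\pi_0}$ is diagonal, with entries $k_j\delta_g^2(\bar\lambda_j\bar\sigma_j)^{1/2}$ for $j\in G_g$, where
\[
k_j=\frac{\E_0[\xi_j\xi_j']}{\eta+\delta_g^2\bar\lambda_j\E\xi_j^2}\in[c_1,c_2],\qquad
k_p=\frac{1+\delta^2(1-\bar a)}{\eta+\delta_2^2\bar\lambda_p(1+\delta^2)} .
\]
The $p$th entry has the required form. It remains to prove quadratic growth around $T_0$.

Fix $\pi\in\Pi$, lift it to a coupling of the underlying variables, and write $\E$ for its expectation. Put $D_{-1}=0$ and
\[
D_g=\sum_{j\in G_g\setminus\{p\}}\bar\lambda_j\bar\sigma_j\,\E(z_j-z_j')^2,\qquad
\omega=\E|e-e'|-\bar a,\qquad
\mathcal D=\sum_{g=0}^2\delta_g^4D_g+\delta_2^4v|\omega| .
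\]
Note that $\omega=\E_0[ee']-\E[ee']$. We need two facts. First,
\begin{equation}\label{eq:code}
\PP(u\ne u')\le D_2/r,\qquad \omega\ge-2\PP(u\ne u').
\end{equation}
The first inequality is the code property. For the second, take expectations in
\[
|e-e'|\ge e\operatorname{sgn}a(u)-e'\operatorname{sgn}a(u')-2\cdot\mathbf 1\{u\ne u'\}.
\]
Second,
\begin{equation}\label{eq:signs}
\sum_{j\in G_g}(\bar\lambda_j+\bar\sigma_j)\,\E(\varphi_j-\varphi_j')^2\le CD_{g-1}.
\end{equation}
This is trivial for $g=0$. For $g=1$, observe that $t\ne t'$ implies $|z_1-z_1'|\ge2^{-m}$. For $g=2$, suppose that $\varphi_j\ne\varphi_j'$, and let $l$ be the first level at which $b$ and $b'$ differ. Then $j\ge2^{m(l-1)}$, so $j^\gamma\ge9^{l-1}$. Also $|z_i-z_i'|\ge2\cdot3^{-l}$ for some $i\in G_1$. Hence $(\varphi_j-\varphi_j')^2\le9j^\gamma\sum_{i\in G_1}(z_i-z_i')^2$, and (A.3) gives \eqref{eq:signs}.

\emph{Step 3: a lower bound on the extra cost of $\pi$.} We have $\xi_j\xi_j'\le(1+\delta z_j)(1+\delta z_j')$, with equality under $\pi_0$. So $\E_0[\xi_j\xi_j']-\E[\xi_j\xi_j']$ is at least $\frac12\delta^2\E(z_j-z_j')^2$ for $j\ne p$, and at least $\delta^2\omega$ for $j=p$. By \eqref{eq:code} and the choice of $v$,
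\[
k_pv\omega\ge c_1v|\omega|-2(c_1+c_2)vD_2/r=c_1v|\omega|-c_1D_2/4 .
\]
Summing over $j$ gives
\begin{equation}\label{eq:slack}
\langle T_0,C_{\pi_0}-C_\pi\rangle\ge c_1\delta^2\mathcal D/4 .
\end{equation}

\emph{Step 4: an upper bound on the change of $C_\pi$.} We claim that
\begin{equation}\label{eq:move}
\|C_\pi-C_{\pi_0}\|^2\le C\delta^4\mathcal D .
\end{equation}
Let $\Delta_{ij}=\E[\xi_i\xi_j']-\E_0[\xi_i\xi_j']$. The block $G_g\times G_{g'}$ contributes $\delta_g^2\delta_{g'}^2\sum\bar\lambda_i\bar\sigma_j\Delta_{ij}^2$ to the left side.

If $g<g'$, then $\Delta_{ij}=\E[(\xi_i-\xi_i')\xi_j']$. By Bessel's inequality in $j$ and \eqref{eq:signs}, the contribution is at most $C\delta_g^2\delta_{g'}^2(D_g+D_{g-1})\le C\delta^4\mathcal D$. The case $g>g'$ is symmetric.

For $g=g'$, put $\psi_j=\varphi_jz_j$. Within a group these variables are orthogonal and bounded by one. We have
\[
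\Delta_{ij}=\E[\xi_i(\varphi_j'-\varphi_j)]+\delta\,\E[(\varphi_i-\varphi_i')\psi_j']+\delta^2\Theta_{ij},\qquad
\Theta_{ij}=\E[\psi_i\psi_j']-\E_0[\psi_i\psi_j'].
\]
By Bessel's inequality and \eqref{eq:signs}, the first two terms contribute at most $C\delta_g^4D_{g-1}\le C\delta^8\mathcal D$. It therefore suffices to show
\begin{equation}\label{eq:Theta}
\sum_{i,j\in G_g}\bar\lambda_i\bar\sigma_j\Theta_{ij}^2\le C\bigl(D_{g-1}+D_g+v|\omega|\mathbf 1\{g=2\}\bigr).
\end{equation}
We treat the pairs with $i\ge j$; those with $i<j$ are symmetric.
\begin{itemize}
\item If $j\ne p$, then $\Theta_{ij}=\E[\psi_i(\psi_j'-\psi_j)]$. Since $\bar\lambda_i\le\bar\lambda_j$, Bessel's inequality bounds the sum over $i\ge j$ by $\bar\lambda_j\bar\sigma_j\E(\psi_j-\psi_j')^2$. The sum over $j\neq p$ is at most $C(D_g+D_{g-1})$.
\item If $i>j=p$, then
\[
\Theta_{ip}=\E[(\psi_i-\psi_i')\psi_p'\mathbf 1\{u\ne u'\}]+\E[(\varphi_i-\varphi_i')z_i\psi_p'\mathbf 1\{u=u'\}].
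\]
Apply Bessel's inequality to $(\psi_i)$ and $(\psi_i')$ separately, and use $\bar\lambda_i\bar\sigma_p\le v$. The first terms then contribute at most $Cv\PP(u\ne u')\le CD_2$. By Cauchy--Schwarz and \eqref{eq:signs}, the second terms contribute at most $CD_1$.
\item Finally, $|\Theta_{pp}|\le\E|\varphi_p-\varphi_p'|+|\omega|$ and $|\omega|\le2$. So $v\Theta_{pp}^2\le C(D_1+v|\omega|)$.
\end{itemize}
This proves \eqref{eq:Theta}, and hence \eqref{eq:move}.

\emph{Step 5: growth.} Let $J(T,\pi)=\E_\pi\|TX-Y\|^2+\eta\|T\|^2$. For every $T$,
\begin{align*}
J(T,\pi)-J(T_0,\pi_0)&=|T-T_0|_\mu^2-2\langle T-T_0,C_\pi-C_{\pi_0}\rangle+2\langle T_0,C_{\pi_0}-C_\pi\rangle\\
&\ge\kappa\|T-T_0\|^2-\frac{C\delta^4\mathcal D}{\eta-\kappa}+\frac{c_1\delta^2\mathcal D}{2},
\end{align*}
by \eqref{eq:slack} and \eqref{eq:move}. Fix $\delta$ so small that the last two terms have a nonnegative sum. Minimizing over $\pi$ shows that $\cT=\{T_0\}$ and that \eqref{eq:growth} holds.
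\end{proof}

We combine this with a known consequence of Bernstein's theorem on polynomial approximation of $|x|$ (\citealp{lns}; \citealp[Lemma 1]{cailow}). There is an absolute constant $c_3>0$ with the following property. For every integer $M\ge2$, there are two probability measures on $[-1,1]$ whose moments agree up to order $M$ and whose first absolute moments differ by at least $c_3/M$.

\begin{lemma}\label{lem:lower}
For all large $n$, all integers $2\le M\le L$ and all $1\le\ell\le L$,
\[
\inf_{\tilde T}\sup_{\cP_\kappa}\E\dist^2(\tilde T,\cT)\ge\frac{c\,\ell}{M^2}\,\theta_{w'}\bigl(L+L/M+\ell+2\bigr).
\]
\end{lemma}

\begin{proof}
Let $\theta$ be the value of $\theta_{w'}$ in the statement. Put $r=2\ell\theta/3$ and $N=\lceil n^{1+1/M}\rceil$. For large $n$ we have $r\le\rho_{w'}(L)\le r_0$.

\emph{Step 1: a large code.} For $u_j$ uniform on $[-1,1]$, any real $x_j$ and any $y\ge0$,
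\[
\E e^{-\frac32y(u_j-x_j)^2}\le\int_0^1e^{-\frac32yt^2}dt\le\int_0^1(1+yt^2)^{-3/2}dt=(1+y)^{-1/2}.
\]
Take independent coordinates and $y=w_j'/\theta$. Markov's inequality gives
\[
\PP\Bigl(\sum_jw_j'(u_j-x_j)^2<r\Bigr)\le e^{\ell-\Phi_{w'}(\theta)}\le\frac1{2N}.
\]
A greedy choice therefore yields an $r$-code with $2N$ points.

\emph{Step 2: two priors.} Group these points into $N$ pairs, and let $a$ take the values $a_i$ and $-a_i$ on the $i$th pair. Draw $a_1,\dots,a_N$ i.i.d.\ from one of the two moment-matched measures. Use $(\mu_a,\nu_0)$ if $n=n_1$, and $(\mu_0,\nu_a)$ otherwise. By Lemma~\ref{lem:embed}, both samples can be simulated from $n$ draws of $\mathsf P_a$.

Given the $n$ code points drawn, the likelihood of the signs is a product over $i$ of polynomials in $a_i$. The degree of the $i$th polynomial is the number of draws in the $i$th pair. So the two mixture laws agree on the event that no pair receives more than $M$ draws. Their total variation distance is thus at most $N\binom n{M+1}N^{-M-1}\le1/6$.

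Under either prior, $\bar a=N^{-1}\sum_i|a_i|$ has variance at most $1/N$. For large $n$ it lies within $c_3/(4M)$ of its mean with probability at least $5/6$. Given any estimator of $\bar a$, test the two priors by choosing the nearer mean. The two error probabilities sum to at least $5/6$. Under one of the priors, the estimator therefore errs by at least $c_3/(4M)$ with probability at least $1/4$. By Lemma~\ref{lem:embed}, every estimator of $T_0$ has maximal mean squared error at least $cr/M^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For the upper bounds, take $R=(1-\varepsilon)L$ in Theorem~\ref{thm:upper}. The term $n^{-\varepsilon c_q}$ is negligible by \eqref{eq:slow}, and on $\cP$ the two basis terms are at most $\lambda_{K_1+1}+\sigma_{K_2+1}$. Then apply \eqref{eq:growth} for the second loss.

For the lower bounds, take $M=\lceil4/\varepsilon\rceil$ and $\ell=\varepsilon L/4$ in Lemma~\ref{lem:lower}. Let $\theta=\eta\,\theta_w((1+\varepsilon)L)$. Since $\lambda_j\sigma_j\ge\eta w_j$, relation \eqref{eq:slow} gives
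\[
\Phi_{w'}(\theta)\ge(1+\varepsilon)L-\tfrac{m+2}2\log(1+\eta w_1/\theta)=(1+\varepsilon-o(1))L .
\]
For large $n$ this exceeds $L+L/M+\ell+2$. The bound in Lemma~\ref{lem:lower} is then at least $cL\theta\ge c\rho_w((1+\varepsilon)L)$. By \eqref{eq:growth}, the same lower bound holds for the excess risk.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Put $s=\alpha+\beta$.

(i) Here $\Phi_w(\theta)\asymp\theta^{-1/s}$ as $\theta\to0$, so $\rho_w(R)\asymp R^{1-s}$. It remains to show that the basis terms are necessary. Take $\mu$ and $\nu$ to be point masses at $xU_{K_1+1}$ and $yV_1$, where $x^2=\min(1,\lambda_{K_1+1})$ and $y^2=\min(1,\sigma_1)$. This pair lies in $\cP_\kappa$. Its minimizer is orthogonal to $B_K$ and has norm $xy/(x^2+\eta)$, which gives the term $K_1^{-\alpha}$. The term $K_2^{-\beta}$ is obtained in the same way.

(ii) Here $\Phi_w(\theta)=\{\log(1/\theta)+O(1)\}^2/(4s)$, and the same holds for $w'$. So $\theta_w(R)$ and $\theta_{w'}(R)$ have order $e^{-2\sqrt{sR}}$. Take $R=L-2\sqrt{sL}/c_q$ in Theorem~\ref{thm:upper}, and $M=\ell=\lceil\sqrt L\rceil$ in Lemma~\ref{lem:lower}.
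\end{proof}

\subsection{Analysis of Gaussian processes}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Step 1: the population problem.} Let $\xi_i$ and $\zeta_j$ be the standardized scores of $X$ and $Y$. For $\pi\in\Pi$, the matrix $S_{ji}=\E_\pi[\zeta_j\xi_i]$ is a contraction on $\ell^2$. The operator $T_\pi$ has entries $S_{ji}\sqrt{\sigma_j\lambda_i}/(\lambda_i+\eta)$. With $a_i=\lambda_i/(\lambda_i+\eta)$, summation by parts gives
\begin{equation}\label{eq:abel}
|T_\pi|_\mu^2=G(S):=\sum_{i,j}\sigma_ja_iS_{ji}^2=\sum_{k,l}(\sigma_k-\sigma_{k+1})(a_l-a_{l+1})F_{kl}(S),
\end{equation}
where $F_{kl}(S)=\sum_{j\le k,\,i\le l}S_{ji}^2\le\min(k,l)$. Hence $G(S)\le\sum_jw_j$. Equality forces every leading square block of $S$ to be orthogonal, so that $S=\diag(\pm1)$. The couplings $\zeta_j=\pm\xi_j$ attain these matrices. This identifies $\cT$.

We also record that, for any contraction, the entries outside the leading $k\times k$ block contribute at most
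\begin{equation}\label{eq:tail}
\sigma_{k+1}\sum_ia_i+a_{k+1}\sum_j\sigma_j\le C/k
\end{equation}
to $G$.

\emph{Step 2: the estimator is almost diagonal.} Let $\mathcal S_n$ be the set of matrices $S$ arising from $\Pi_n$, and let $G_n^*=\sup_{\mathcal S_n}G$. Choose $b$ with $\eta b^2=2\E\|Y\|^2$. The infimum of $\bar J_n$ equals its infimum over $\|T\|\le b$, and $\|\hat T_n\|\le b$ with probability tending to one. By Lemma~\ref{lem:conc}, after rescaling, the event $\bar J_n(\hat T_n)\le\inf\bar J_n+n^{-c}$ has probability tending to one. The rest of the proof takes place on this event. By \eqref{eq:repn}, there is $\pi\in\Pi_n$, with matrix $S$, such that
\begin{equation}\label{eq:near}
|\hat T_n-T_\pi|_\mu^2+G_n^*-G(S)\le n^{-c}.
\end{equation}

Let $S^\circ$ be the leading $n\times n$ block of $S$, padded with zeros, and let $r_1\ge r_2\ge\dots$ be its singular values. Orthogonal transformations of the first $n$ scores preserve $\mu$ and $\nu$, and hence $\Pi_n$. So some element of $\mathcal S_n$ has leading block $\diag(r_1,\dots,r_n)$. This has two consequences:
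\begin{equation}\label{eq:info}
\sum_jw_jr_j^2\le G_n^*,\qquad -\frac12\sum_j\log(1-r_j^2)\le L .
\end{equation}
The first is immediate. For the second, note that $\hat\pi_{lk}\le1/n$. Every element of $\Pi_n$ thus has density at most $n$ with respect to $\mu\times\nu$, and its mutual information is at most $L$. Since the $\xi_j$ are independent, this information is at least $\sum_{j\le n}I(\xi_j;\zeta_j)$. Finally, $\E(\xi_j-r_j\zeta_j)^2=1-r_j^2$, so $I(\xi_j;\zeta_j)\ge-\frac12\log(1-r_j^2)$ by the Gaussian rate--distortion bound \citep[Chapter 10]{ct}.

By Ky Fan's inequality, $F_{kl}(S^\circ)\le\sum_{j\le\min(k,l)}r_j^2=F_{kl}(\diag(r))$ for all $k,l\le\infty$. In particular $G(S^\circ)\le\sum_jw_jr_j^2$. Put $d_k=\sum_{j\le k}r_j^2-F_{kk}(S^\circ)\ge0$. By \eqref{eq:abel}--\eqref{eq:info} and (A.4),
\begin{equation}\label{eq:dk}
ck^{-2\beta_0}d_k\le\sum_jw_jr_j^2-G(S^\circ)\le G_n^*-G(S^\circ)\le Cn^{-c}.
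\end{equation}
Both $F_{k\infty}-F_{kk}$ and $F_{\infty k}-F_{kk}$ are at most $d_k$ at $S^\circ$. So the off-diagonal entries of $S^\circ$ with $\min(i,j)=k$ have squared sum at most $2d_k$.

Let $k_n$ be the integer part of a small power of $n$, and put $d=\sum_{k\le k_n}d_k$. The off-diagonal entries of the leading $k_n\times k_n$ block have squared sum at most $2d$. Considering $F_{kk}-F_{k-1,k-1}$, we get $(|S_{kk}|-r_k)^2\le|S_{kk}^2-r_k^2|\le3d$ for $k\le k_n$. With \eqref{eq:tail}, this gives signs $e_j$ for which
\[
G\bigl(S-\diag(e_jr_j)\bigr)\le C(k_nd+1/k_n).
\]
If the power is small enough, then \eqref{eq:near} and \eqref{eq:dk} yield, for some $c'>0$,
\begin{equation}\label{eq:diag}
\Bigl\|\hat T_n-\sum_je_jr_jt_j\,f_j\otimes g_j\Bigr\|\le Cn^{-c'},\qquad \sum_jw_jr_j^2\ge G_n^*-Cn^{-c'} .
\end{equation}

\emph{Step 3: the information bound is asymptotically attained.} Put $y_j^*=1-(r_j^*)^2=\min(1,\vartheta/w_j)$ and $D(L)=\sum_jw_jy_j^*$. Define $k_*$ by $\vartheta=(c_*/\eta)k_*^{-s}$. Since $w_j\sim(c_*/\eta)j^{-s}$, comparison with integrals gives
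\begin{equation}\label{eq:water}
k_*\sim\frac{2L}s,\qquad D(L)\sim\frac s{s-1}\,k_*\vartheta\asymp L^{1-s}.
\end{equation}

Fix a small $\varepsilon>0$, and let $r_j^\circ$ be defined as $r_j^*$ with $(1-2\varepsilon)L$ in place of $L$. Only $O(L)$ of these numbers are nonzero. Let $\pi^\circ$ be the Gaussian coupling whose pairs $(\xi_j,\zeta_j)$ are independent with correlations $r_j^\circ$, and let $\phi$ be its density with respect to $\mu\times\nu$. Passing to the variables $\xi_j\pm\zeta_j$ shows that, under $\pi^\circ$,
\[
\log\phi=(1-2\varepsilon)L+\frac12\sum_jr_j^\circ(N_j^2-N_j'^2)
\]
with independent standard normal $N_j,N_j'$. The $j$th summand has moment generating function $(1-t^2r_j^{\circ2})^{-1/2}\le e^{t^2}$ for $0\le t\le1/2$. Chernoff's bound gives $\pi^\circ(\phi>n^{1-\varepsilon})\le n^{-c_\varepsilon}$ for some $c_\varepsilon>0$.

Let $\bar\phi=\phi\mathbf 1\{\phi\le n^{1-\varepsilon}\}$, and consider the matrix $n^{-2}\bar\phi(X_l,Y_k)$. The expected $\ell^1$ distance of its row sums from the uniform vector is
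\[
\E\Bigl|\frac1n\sum_k\bar\phi(X_1,Y_k)-1\Bigr|\le n^{-\varepsilon/2}+n^{-c_\varepsilon},
\]
and the same bound holds for its column sums. Any nonnegative matrix can be explicitly rounded to one with prescribed probability marginals, at an $\ell^1$ cost of at most twice the sum of its two $\ell^1$ marginal errors \citep[Lemma 7]{awr}. Rounding and taking expectations gives an element of $\Pi_n$ whose total variation distance from $\pi^\circ$ is polynomially small in $n$. By Cauchy--Schwarz and the finiteness of fourth moments, its cross-moment operator is polynomially close to $C_{\pi^\circ}$. Therefore
\[
G_n^*\ge\sum_jw_j-D((1-2\varepsilon)L)-o(L^{1-s}).
\]
Put $y_j=1-r_j^2$. Since $\varepsilon$ is arbitrary, \eqref{eq:diag} and \eqref{eq:water} give
\begin{equation}\label{eq:opt}
\sum_jw_jy_j\le D(L)+o(k_*\vartheta).
\end{equation}

\emph{Step 4: the shrinkage factors.} Let $\Psi(x)=x-1-\log x\ge0$. By \eqref{eq:info}, $\sum_j\log(y_j/y_j^*)\ge0$. Together with \eqref{eq:opt}, this gives
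\[
\sum_j\bigl\{\vartheta\Psi(y_j/y_j^*)+(\vartheta-w_j)_+(1-y_j)\bigr\}
=\sum_j\bigl\{w_j(y_j-y_j^*)-\vartheta\log(y_j/y_j^*)\bigr\}\le o(k_*\vartheta).
\]
If $w_j\le\vartheta/2$, then $w_j|y_j-y_j^*|\le(\vartheta-w_j)(1-y_j)$. For each of the other $O(k_*)$ indices and any $\varepsilon>0$,
\[
w_j|y_j-y_j^*|\le\vartheta|y_j/y_j^*-1|\le\vartheta\{\varepsilon+C_\varepsilon\Psi(y_j/y_j^*)\}.
\]
It follows that
\begin{equation}\label{eq:rj}
\sum_jw_j(r_j-r_j^*)^2\le\sum_jw_j|y_j-y_j^*|=o(L^{1-s}).
\end{equation}
Since $t_j^2\le w_j/\eta$, this and \eqref{eq:diag} prove \eqref{eq:profile}.

\emph{Step 5: the constant.} The squared distance from $\sum_je_jr_j^*t_j\,f_j\otimes g_j$ to $\cT$ is $\sum_jt_j^2(1-r_j^*)^2$. We have $t_j^2\sim c_*\eta^{-2}j^{-s}$, and $r_j^*\to\sqrt{(1-x^s)_+}$ when $j/k_*\to x$. The rescaled summands are dominated by $C\min(1,x^{-s})$, because $1-r_j^*\le y_j^*$. Hence
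\[
\sum_jt_j^2(1-r_j^*)^2\sim\frac{c_*}{\eta^2}k_*^{1-s}\int_0^\infty x^{-s}\Bigl(1-\sqrt{(1-x^s)_+}\Bigr)^2dx .
\]
Expanding the square and integrating by parts on $[0,1]$ shows that the integral equals $\{\mathrm B(1/s,1/2)-s\}/(s-1)$. With \eqref{eq:profile} and \eqref{eq:water}, this proves the first limit.

For $T=\sum_je_jr_jt_j\,f_j\otimes g_j$, the coupling $\zeta_j=e_j\xi_j$ is optimal, and $J(T)-J^*=\sum_jw_j(1-r_j)^2$. The function $J$ is Lipschitz on bounded sets, and $w_j\sim\eta t_j^2$. The second limit now follows from \eqref{eq:diag}, \eqref{eq:rj} and the same integral.
\end{proof}

\section{Discussions and Future Work}\label{sec:disc}

The statistical difficulty of FOT is described by the single sequence $\lambda_j\sigma_j/(\lambda_j+\eta)$. In particular, regularity of either domain improves the rate, however rough the other domain is. The original estimator exploits this without modification.

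\subsection{Related work}
The problem, the estimator and the question of rates are due to \citet{zhu}. We know of no earlier sharp rate or minimax lower bound for this problem. The closest results in infinite dimensions concern other targets. \citet{lei} found the rates of empirical measures in Wasserstein distance under ellipsoidal moment conditions. \citet{pi} found logarithmic minimax rates for Brenier maps with smooth, strongly convex potentials on Sobolev ellipsoids, and polynomial rates under stronger smoothness. \citet{jcg} estimate transport maps from paired observations. In our setting the samples are unpaired, and no map need push $\mu$ to $\nu$.

Formula \eqref{eq:rep} is a form of the known link between linear alignment and the inner product Gromov--Wasserstein problem \citep{amjj,scp}; see \citet{hfv} for a version with Hilbert--Schmidt operators. \citet{zgms} use such a representation to obtain rates for the Gromov--Wasserstein distance in finite dimensions. Existence, stability and limit laws for alignment over compact families are studied by \citet{psw} and \citet{hmwm}. Slow convergence of linear generators fitted to Gaussian data in $W_2$ was shown by \citet{feizi}.

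Several tools in our proofs come from earlier work. Dyadic shells are used in a similar way by \citet{fg} and \citet{lei}. Averaged empirical couplings appear in minibatch transport \citep{fatras}. The moment-matching method is that of \citet{lns} and \citet{cailow}, and \citet{nwr} placed discrete testing problems on packings to obtain lower bounds for Wasserstein distances. Lemma~\ref{lem:embed} supplies the control of the minimizing operator that is needed here.

The Gaussian population solution in Step 1 of the last proof is essentially known \citep{dds,dand}. Reverse water-filling governs the quantization of Gaussian processes \citep{lp}. Transport under an information constraint was studied by \citet{bwo}, and thresholded correlations of the form $r_j^*$ occur in the entropic Gaussian problem of \citet{le}. Theorem~\ref{thm:gauss} shows that sampling alone produces this shrinkage in the FOT estimator.

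\subsection{Future work}
\begin{itemize}
\item For exponential spectra, our upper and lower bounds differ by a factor $(\log n)^{3/2}$. We also do not know whether the linear dependence on $\varepsilon_d$ in Theorem~\ref{thm:upper} is optimal.
\item Our results concern global minimizers with $\eta$ fixed. They give no guarantee for the local minima found by alternating minimization, and they do not give minimax rates as $\eta\to0$.
\end{itemize}

\end{document}
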